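\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\True}{\mathbf{T}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\id}{\mathrm{id}}
\spnewtheorem{thm}{Theorem}{\bfseries}{\rmfamily}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\rmfamily}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}

\title{A Map of All Combinations of Update Constraints in Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
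\institute{}

\begin{document}
\maketitle

\begin{abstract}
K\"otzing and Palenta compared nine restrictions on learning languages in the limit and found six levels of learning power. We extend their map for full-information learning to all $512$ \emph{conjunctions} of these restrictions. There are exactly $21$ levels, and we determine every inclusion between them. In particular, restrictions that cost nothing on their own can weaken a monotone learner.

We also characterize strongly decisive learning, which turns out to be as powerful as learning that is both decisive and strongly non-U-shaped. Our separations among the monotone criteria are witnessed by set-driven learners, so that set-driven learning has at least $18$ levels.
\end{abstract}

\section{Introduction}

In \emph{inductive inference}, an algorithm reads an infinite listing of a computably enumerable (c.e.) set $L\subseteq\N$ and after each item proposes a program enumerating a set. Following Gold \cite{Gol67}, we say that it learns $L$ if, on every listing of $L$, its proposals settle on one program for $L$. For example, the sets $\{x\mid x\geq n\}$ are all learned by the algorithm which takes the least number seen so far for $n$. This criterion is called $\Txt\G\Ex$-learning.

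The learner in the example is well behaved in several ways at once. It changes its conjecture only when the data contradict it, so it is \emph{conservative} ($\Conv$, \cite{Ang80}). It never retreats to a proper subset of an earlier conjecture and never returns to a set it has given up, so it is \emph{cautious} and \emph{decisive} ($\Caut$, $\Dec$, \cite{OSW82}). It never gives up the correct set, so it is \emph{non-U-shaped} ($\NU$, \cite{BCMSW08}). It also obeys the \emph{strong} forms of the last two restrictions, in which any change of program counts as giving up ($\SDec$, \cite{Koe14}; $\SNU$, \cite{CM11}). Finally, its conjectures only grow, so it is \emph{strongly monotone}, and hence \emph{monotone} and \emph{weakly monotone} ($\SMon$, $\Mon$, $\WMon$, \cite{Jan91,Wie91,LZ93}).

We write $[\delta]$ for the collection of classes of languages which are $\Txt\G\Ex$-learnable under the restriction $\delta$, and $\True$ for the empty restriction. K\"otzing and Palenta \cite{KP16} completed the comparison of the nine restrictions. Each of them gives one of the six collections
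$$[\SMon],\quad[\Mon],\quad[\Conv],\quad[\SDec],\quad[\Dec],\quad[\True].$$
Corresponding maps have since been drawn for partially set-driven learning \cite{KS16}, iterative learning \cite{JKMS16}, learning from informants \cite{AKS18} and behaviorally correct learning \cite{DK22}. Monotone learners with restricted memory are compared in \cite{KS16,DK20a}.

Such a map says when one restriction can be \emph{exchanged} for another. It does not say when one learner can obey both. For instance, $[\NU]=[\True]$, but this leaves open whether a monotone learner can avoid U-shapes and stay monotone. Some conjunctions are understood. Conservative learners can be made cautious and strongly decisive as well \cite{KP16}, and witness-based learning \cite{KS16,DK20b} strengthens this normal form. These results make no claim about preserving $\Mon$ or $\SMon$. In the other direction, Kapur \cite{Kap94} showed, for families of recursive languages, that a conjunction of certain monotonicity constraints can be weaker than the intersection of the individual criteria. We know of no earlier classification of the conjunctions of the nine restrictions.

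This paper gives that classification (Theorem~\ref{thm:map}). A conjunction containing neither $\Mon$ nor $\SMon$ gives one of the four collections
$$[\Conv]\subset[\SDec]\subset[\Dec]\subset[\True].$$
The other conjunctions give the seventeen collections $M_{r,c}$ of Figure~\ref{fig:map}, which are ordered coordinatewise. All seventeen lie below $[\SDec]$, and exactly those outside the top row lie below $[\Conv]$. Only two of them, $M_{1,5}=[\SMon]$ and $M_{4,7}=[\Mon]$, occur in the map of \cite{KP16}.

\begin{figure}[ht]
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccccc}
 &\ \Conv\ &\ \SDec\ &\ \Dec\SNU\ &\ \SNU\ &\ \Dec\ &\ \NU\ &\ \True\ \\ \hline
\Mon      &(M_{2,1})&M_{4,2}&M_{4,3}&M_{4,4}  &M_{4,5}&M_{4,6}  &M_{4,7}\\
\Mon\Caut &(M_{2,1})&M_{3,2}&M_{3,3}&(M_{3,3})&M_{3,5}&(M_{3,5})&(M_{3,5})\\
\Mon\WMon\ &M_{2,1} &M_{2,2}&M_{2,3}&(M_{2,3})&M_{2,5}&(M_{2,5})&(M_{2,5})\\
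\SMon     &M_{1,1}  &M_{1,2}&M_{1,3}&(M_{1,3})&M_{1,5}&(M_{1,5})&(M_{1,5})
\end{array}
$$
\caption{Each entry is the learning power of the conjunction of its row and its column. Entries in parentheses repeat another entry. Among the other seventeen, $M_{r,c}\subseteq M_{r',c'}$ iff $r\leq r'$ and $c\leq c'$.}\label{fig:map}
\end{figure}

Thus monotone learners do need U-shapes. Moreover, some class is learnable strongly monotonically, and hence also conservatively, but not by any learner which is both monotone and conservative. There are positive results as well: monotone cautious learners can be made decisive, and $[\Dec\SNU]=[\SDec]$. The positive results are in Sections~\ref{sec:delay} to~\ref{sec:mon}.

The separations are in Section~\ref{sec:sd}. The learners witnessing them are \emph{set-driven}, that is, they use only the set of data seen so far. For set-driven learning the single restrictions give three collections \cite{KP16}, and we find that their conjunctions give at least eighteen. We do not determine the exact number in that setting.

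\subsection{Techniques}

Our simulations build on \emph{poisoning} \cite{CK10,KP16}, in which a conjecture changes its enumeration once it finds evidence that it will not be final. We identify exactly what supply of wrong sets makes poisoning yield a strongly decisive learner. A monotone learner cannot use arbitrary wrong sets, since it must keep every correct element it has ever conjectured. We therefore poison its conjectures only with elements of earlier conjectures.

The separations turn this obligation against the learner. We let it commit to a c.e.\ set $A$ and provoke a mind change with data outside $A$. Afterwards we enumerate these data into $A$. Monotonicity forces them into conjectures which have already been made, and the mind change loses its justification. One construction, run with different strategies, gives nine separations.

\section{Mathematical Preliminaries}

We use the notation of \cite{KP16}. The symbol $\subset$ denotes proper inclusion. We fix an acceptable numbering $\varphi$ of the partial computable functions and let $W_e$ be the domain of $\varphi_e$. For a c.e.\ set $X$ with a given enumeration, $X^t$ is the finite part enumerated by stage $t$. Two such sets \emph{agree up to $t$} if $X^t\subseteq Y$ and $Y^t\subseteq X$. This is a c.e.\ condition. It holds for all $t$ if $X=Y$ and fails for all large $t$ otherwise. For $X\neq\N$ we let $\id(X)=\min(\N\setminus X)$.

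Sequences have entries in $\N\cup\{\#\}$, where $\#$ is a pause, and $\content(\sigma)$ is the set of numbers occurring in $\sigma$. We write $\sigma\subseteq\tau$ if $\sigma$ is a prefix of $\tau$. We say that $\sigma$ is \emph{in} $X$ if $\content(\sigma)\subseteq X$. A \emph{text} for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

\subsection{Learning Criteria}

A \emph{learner} is a partial computable function $h$ on finite sequences. On a text $T$ for $L$ it produces the conjectures $p(i)=h(T[i])$, all of which must be defined. The restriction $\Ex$ says that $p$ converges to an index for $L$. The other restrictions say that, for all $i\leq j\leq k$,
\begin{align*}
\Conv:&\quad \content(T[i+1])\subseteq W_{p(i)}\Rightarrow p(i+1)=p(i);\\
\Caut:&\quad \neg(W_{p(j)}\subset W_{p(i)});\\
\Dec:&\quad W_{p(i)}=W_{p(k)}\Rightarrow W_{p(j)}=W_{p(i)};\\
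\SDec:&\quad W_{p(i)}=W_{p(k)}\Rightarrow p(j)=p(i);\\
\NU:&\quad W_{p(i)}=W_{p(k)}=L\Rightarrow W_{p(j)}=L;\\
\SNU:&\quad W_{p(i)}=W_{p(k)}=L\Rightarrow p(j)=p(i);\\
\SMon:&\quad W_{p(i)}\subseteq W_{p(j)};\\
\Mon:&\quad W_{p(i)}\cap L\subseteq W_{p(j)};\\
\WMon:&\quad \content(T[j])\subseteq W_{p(i)}\Rightarrow W_{p(i)}\subseteq W_{p(j)}.
\end{align*}
A \emph{conjunction} $\delta$ is a set of these nine restrictions, written by juxtaposition. A learner \emph{$\delta$-learns} a class $\CL$ if it satisfies $\Ex$ and all members of $\delta$ on every text for every $L\in\CL$. We let $[\delta]=[\Txt\G\delta\Ex]$ be the collection of all $\delta$-learnable classes. We write $[\delta]_\Sd$ if the learner has to be set-driven, i.e.\ $h(\sigma)$ depends only on $\content(\sigma)$.

We call the following implications \emph{trivial}: $\SMon$ implies $\Mon$, $\WMon$, $\Caut$ and $\Dec$; $\Conv$ implies $\WMon$; $\SDec$ implies $\Dec$ and $\SNU$; each of $\Dec$ and $\SNU$ implies $\NU$. Because of $\Ex$, a cautious learner never conjectures a proper superset of the target, and a strongly non-U-shaped learner never changes a correct conjecture.

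A \emph{locking sequence} for $h$ on $L$ is a $\sigma$ in $L$ with $W_{h(\sigma)}=L$ and $h(\tau)=h(\sigma)$ for all $\tau\supseteq\sigma$ in $L$. One exists whenever $h$ learns $L$ \cite{BB75}. A learner for $\CL$ is \emph{strongly locking} if every text for a member of $\CL$ begins with a locking sequence. We use the following known results. Part (a) is from \cite{BCMSW08,CM11}. The other parts can be found in \cite{KP16}, which builds on \cite{KS95,JS98} for (b) and on \cite{BCMSW08} for (c).

\begin{thm}\label{thm:known}
\begin{enumerate}[(a)]
\item $[\True]=[\NU]=[\SNU]$.
\item $[\Conv]=[\WMon]=[\Caut]=[\Conv\SDec\Caut]$.
\item $[\Conv]\subset[\SDec]\subset[\Dec]\subset[\True]$.
\item $[\Mon]\subseteq[\SDec]$, $[\Mon\SDec]\not\subseteq[\Caut]$ and $[\WMon]_\Sd\not\subseteq[\Mon]$.
\item For every conjunction $\delta$, every class in $[\delta]$ is $\delta$-learned by a total, strongly locking learner.
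\end{enumerate}
\end{thm}

\section{Delayable Learning Restrictions}\label{sec:delay}

In this section we collect the equalities which follow from postponing conjectures, and we fix a format for the later simulations. Every learner to be simulated is assumed total and strongly locking.

All our restrictions, including $\Ex$, are \emph{delayable} \cite{KP16}. In particular, they are preserved when $p$ is replaced by $p\circ r$, where $r$ is non-decreasing and unbounded with $r(t)\leq t$. Given $h$ and $T$, let
\begin{equation}\label{eq:pi}
\pi_t=\text{the longest }\sigma\subseteq T[t]\text{ with }\content(\sigma)\subseteq W^t_{h(\sigma)}.
\end{equation}
The length of $\pi_t$ is non-decreasing in $t$, and it is unbounded if $h$ learns $\content(T)$. This delay is used in \cite{KP16} for conservative learners. It applies equally in the presence of further restrictions.

\begin{lem}\label{lem:delay}
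For every conjunction $\delta$ we have
$$[\delta\WMon]=[\delta\WMon\Caut\Dec]\quad\text{and}\quad[\delta\Conv]=[\delta\Conv\Caut\SDec].$$
\end{lem}
\begin{proof}
Given $h$, let $h'(T[t])=h(\pi_t)$. Then $h'$ inherits the restrictions of $h$. Let $s\leq u\leq t$ with $W_{h(\pi_t)}\subseteq W_{h(\pi_s)}$. Then $\pi_t$ is in $W_{h(\pi_s)}$. Two applications of $\WMon$ give $W_{h(\pi_s)}\subseteq W_{h(\pi_u)}\subseteq W_{h(\pi_t)}$, so the three sets are equal. This proves $\Caut$ and $\Dec$. If $h$ is conservative, then the three indices are equal too, which proves $\SDec$. \qed
\end{proof}

Our other simulations issue \emph{versions} $0,1,2,\ldots$ at times $0=t_0<t_1<\cdots$. Whether a version is issued at time $t$ is computed from $T[t]$. Version $k$ is a set $V_k$, enumerated by a procedure which depends only on $T[t_k]$. This procedure may run the procedures of earlier versions. By the S-m-n Theorem the learner can compute an index for $V_k$, and it outputs this index until the next version is issued. To prove $\Ex$, we show that there is a last version and that it is correct.

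\section{Decisiveness}\label{sec:dec}

Among the conjunctions without $\Mon$ and $\SMon$, Theorem~\ref{thm:known} leaves only the power of $\Dec\SNU$ open. We settle it by characterizing strongly decisive learning. The use of $\id$ to tell conjectures apart, and the need to avoid conjectures for $\N$, go back to \cite{BCMSW08}.

\begin{defn}
A \emph{poison supply} for $\CL$ is a computable function $q$ such that, for all finite sets $D$, we have $D\subseteq W_{q(D)}\neq\N$ and $W_{q(D)}\notin\CL$.
\end{defn}

\begin{thm}\label{thm:sdec}
For every class $\CL$ the following are equivalent.
\begin{enumerate}[(1)]
\item $\CL\in[\SDec]$.
\item $\CL\in[\Dec\SNU]$.
\item $\CL\in[\True]$ and $\CL$ has a poison supply.
\end{enumerate}
\end{thm}
\begin{proof}
Trivially (1) implies (2). For (2)$\Rightarrow$(3), let $h$ $\Dec\SNU$-learn $\CL$. If some finite $F$ has no finite superset in $\CL$, then the sets $D\cup F$ form a poison supply. If some finite $F$ has no infinite superset in $\CL$, then the sets $\N\setminus\{\id(D\cup F)\}$ do. So assume that every finite set has both a finite and an infinite superset in $\CL$. Then $h$ is decisive along every finite sequence.

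There is a $\tau$ such that $W_{h(\rho)}\neq\N$ for all $\rho\supseteq\tau$. Indeed, if $h$ conjectures $\N$ on some sequence, we extend that sequence to a $\tau$ on which $h$ conjectures a finite set and apply $\Dec$.

\emph{Case 1:} For every finite $D$ there are $\rho'\supseteq\rho\supseteq\tau$ with $h(\rho')\neq h(\rho)$ and $D\cup\content(\rho')\subseteq W_{h(\rho)}$. We search for such a pair and let $q(D)=h(\rho)$. By $\SNU$ we have $W_{h(\rho)}\notin\CL$.

\emph{Case 2:} Some finite set $F$ has no such pair. Given $D$, we search for $\rho\supseteq\tau$ with $D\cup F\subseteq\content(\rho)\subset W_{h(\rho)}$. The search succeeds because $h$ learns an infinite superset of $D\cup F\cup\content(\tau)$. By the choice of $F$, appending pauses to $\rho$ causes no mind change. Hence $\content(\rho)\notin\CL$, and we let $q(D)$ be an index for this set.

For (3)$\Rightarrow$(1), let $h$ learn $\CL$ and let $q$ be a poison supply. For version $k$ we put
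$$\sigma_k=T[t_k],\qquad E_k=W_{h(\sigma_k)}\cup\content(\sigma_k),\qquad y_k=\id(\content(\sigma_k)).$$
The version is \emph{poisoned} if one of the following c.e.\ conditions holds.
\begin{enumerate}[(a)]
\item $h(\rho)\neq h(\sigma_k)$ for some $\rho\supseteq\sigma_k$ in $E_k$.
\item $y_k\in E_k$.
\item For some $i<k$ with $y_i<y_k$, the sets $E_k$ and $V_i$ agree up to $t_k$.
\end{enumerate}
The next version is issued at the first $t>t_k$ such that $h(T[t])\neq h(\sigma_k)$ or version $k$ is seen to be poisoned within $t$ steps.

The procedure for $V_k$ enumerates $E_k$ until it sees that the version is poisoned. From then on it computes, at each stage $s$,
$$u_s=\max(\{y_k\}\cup\{\id(V_i^s)\mid i<k\}).$$
At the first such stage, and whenever $u_s$ changes, it switches to enumerating $W_{q(D)}$, where $D$ consists of $0,\ldots,u_s$ and everything enumerated so far. By induction on $k$, the values $u_s$ converge and $V_k\neq\N$. If version $k$ is not poisoned, then $V_k=E_k$ and $\id(V_k)=y_k$. If it is poisoned, then $V_k\notin\CL$, and $\id(V_k)$ exceeds $y_k$ and all $\id(V_i)$ with $i<k$.

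We claim that, on any text, $V_i\neq V_k$ for all $i<k$. This is clear if $k$ is poisoned, so suppose it is not. If $i$ is not poisoned either, then $h(\sigma_{i+1})\neq h(\sigma_i)$. By (a), $\sigma_{i+1}$ is not in $V_i$, while it is in $V_k$. If $i$ is poisoned and $y_i=y_k$, then $\id(V_i)>\id(V_k)$. If $y_i<y_k$, the claim follows from the failure of (c). Thus the new learner is strongly decisive.

Now let $T$ be a text for $L\in\CL$ with $L\neq\N$, and suppose that there are infinitely many versions. For large $k$, $\sigma_k$ is a locking sequence, $E_k=L$ and $y_k=\id(L)$, so (a) and (b) fail. Only finitely many $i$ have $y_i<\id(L)$. Each of them has $V_i\neq L$, because $V_i\notin\CL$ or $\id(V_i)=y_i$. So (c) also fails for large $k$, and version $k$ is never replaced, a contradiction. The last version is not poisoned and is based on the final conjecture of $h$, so it equals $L$.

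Finally, if $\N\in\CL$, let $F$ be the content of a locking sequence for $h$ on $\N$. No other member of $\CL$ contains $F$. We let the learner switch to a fixed index for $\N$ as soon as all of $F$ has appeared. This preserves $\SDec$, since no version equals $\N$. \qed
\end{proof}

\section{Monotone Learning}\label{sec:mon}

In this section we give three ways of making a monotone learner decisive. The first one gives up $\SNU$ in exchange. Theorem~\ref{thm:top} will show that this cannot be avoided.

\begin{thm}\label{thm:snudec}
We have $[\Mon\SNU]\subseteq[\Mon\Dec]$.
\end{thm}
\begin{proof}
Let $h$ $\Mon\SNU$-learn $\CL$ and let $T$ be a text for $L\in\CL$. With $\pi_t$ as in (\ref{eq:pi}), we put
$$\sigma_k=\pi_{t_k},\qquad e_k=h(\sigma_k),\qquad E_k=W_{e_k},\qquad Q_k=E_0\cup\dots\cup E_k.$$
Note that $\sigma_k$ is in $E_k$. Version $k$ is \emph{poisoned} if one of the following c.e.\ conditions holds.
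\begin{enumerate}[(a)]
\item $h(\rho)\neq e_k$ for some $\rho\supseteq\sigma_k$ in $E_k$.
\item For some $i<k$ such that $e_i,\ldots,e_k$ are not all equal, $E_k$ and $Q_i$ agree up to $t_k$.
\end{enumerate}
We let $V_k=Q_k$ if the version is poisoned and $V_k=E_k$ otherwise. The next version is issued at the first $t>t_k$ such that $h(\pi_t)\neq e_k$ or version $k$ is seen to be poisoned within $t$ steps. As $h$ is monotone, we have $V_k\cap L=Q_k\cap L=E_k\cap L$. So the new learner is monotone.

Suppose there are infinitely many versions. Let $k_0$ be least such that, for all $k\geq k_0$, $e_k$ is the final conjecture of $h$ on $T$. For $i<k_0$, $\SNU$ gives $E_i\neq L$, and hence $Q_i\neq L$. For $k\geq k_0$, condition (a) fails by $\SNU$. Condition (b) concerns only $i<k_0$, so it fails for large $k$. Such a version is never replaced, a contradiction. The last version is not poisoned and is based on the final conjecture of $h$, so it equals $L$.

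For decisiveness, let $i<k$ and $V_i=V_k$. Then $\sigma_k$ is in $V_i\cap L$, and so it is in $E_j$ for all $j\geq i$. Every version $j$ with $i\leq j<k$ is therefore poisoned: it was replaced either for that reason or because $h(\sigma_{j+1})\neq e_j$, and in the latter case (a) holds. If $k$ is poisoned, then $Q_i=Q_k$. If it is not, then $E_k=Q_i$, which again gives $Q_i=Q_k$, because $e_i=\dots=e_k$ by the failure of (b). In both cases $V_j=Q_j=V_i$ for $i\leq j<k$. \qed
\end{proof}

For cautious learners we have to poison more sparingly, since $Q_k$ may be a proper superset of the target.

\begin{thm}\label{thm:caut}
We have
$$[\Mon\Caut\SNU]=[\Mon\Caut\Dec\SNU]\ \text{ and }\ [\Mon\Caut]=[\Mon\Caut\Dec].$$
\end{thm}
\begin{proof}
Let $h$ $\Mon\Caut$-learn $\CL$ and let $T$ be a text for $L\in\CL$. We begin with the part common to both equalities.

Version $k$ is based on $e_k=h(T[t_k])$ and $E_k=W_{e_k}$. It enumerates an \emph{own part} $O_k\subseteq E_k$. At some stage the version may be \emph{cut}, after which $O_k$ receives no more elements and is a known finite set. The rules for this are given below. Let $P_k=\bigcup_{i<k}O_i$. Version $k$ is \emph{absorbed} if it is cut and $O_k\subseteq P_k$. With $V_{-1}=\emptyset$ we let
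$$V_k=\begin{cases}O_k\cup V_{k-1},&\text{if version $k$ is absorbed;}\\ O_k\cup(V_{k-1}\cap E_k),&\text{otherwise.}\end{cases}$$
Absorption is a c.e.\ event and only enlarges the set, so $V_k$ is uniformly c.e. Clearly $V_k\subseteq P_{k+1}$. A new version is issued at every mind change of $h$, and at further times specified below. Let $k_0$ be the version issued at the last mind change of $h$ on $T$, or $0$ if there is none.

Call a set $X$ \emph{$k$-admissible} if $E_0\cap X\subseteq\dots\subseteq E_k\cap X$ and none of $E_0,\ldots,E_k$ is a proper superset of $X$.

\medskip\noindent\emph{Claim.} If $X$ is $k$-admissible and $i\leq k$, then $V_i\cap X=P_{i+1}\cap X\subseteq E_i$. If moreover $X\subseteq P_{i+1}$, then $V_i=E_i=X$.

\smallskip\noindent\emph{Proof of Claim.} We have $P_{i+1}\cap X\subseteq E_i$ because $O_j\subseteq E_j$ for all $j$. For the rest we use induction on $i$. From $V_{i-1}\cap X=P_i\cap X\subseteq E_i$ we get $V_i\supseteq O_i\cup(P_i\cap X)$, which gives the first statement. Now let $X\subseteq P_{i+1}$. Then $X\subseteq V_i$ and $X\subseteq E_i$, so $E_i=X$. If $i=0$ or $i$ is not absorbed, then $V_i\subseteq E_i=X$. Otherwise $P_{i+1}=P_i$, so $V_{i-1}=X$ by induction and $V_i=O_i\cup X=X$. This proves the claim.

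\medskip
The target $L$ is $k$-admissible for every version $k$, so the new learner is monotone. For caution and decisiveness it suffices to show, for all $k$,
\begin{equation}\label{eq:star}
(\exists i<k: V_k\subseteq V_i)\ \Rightarrow\ V_{k-1}\subseteq V_k.
\end{equation}
Indeed, if $i<k$ and $V_k\subseteq V_i$, repeated use of (\ref{eq:star}) gives $V_i\subseteq V_{i+1}\subseteq\dots\subseteq V_k\subseteq V_i$. Every cut version satisfies (\ref{eq:star}), since the premise gives $O_k\subseteq P_k$ and hence absorption. It remains to give the rules, to check (\ref{eq:star}) for versions which are never cut, and to prove convergence.

\medskip\noindent\emph{First equality.} Here $h$ is also strongly non-U-shaped. Version $0$ has $O_0=E_0$ and is never cut. Version $k>0$ keeps a counter $u$, initially $t_k$, and its current own part is $W^u_{e_k}$. At stage $s$ it is cut if $W^u_{e_k}\subseteq P^s_k$. Otherwise it increases $u$ by one, provided that
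$$W^u_{e_k}\cap W^u_{e_i}\subseteq W^s_{e_j}\quad\text{for all }i\leq j\leq k.$$
A new version is also issued at time $t>t_k$ if the current version $k$ has been cut by stage $t$.

Let version $k$ be never cut and let $V_k\subseteq V_i$ for some $i<k$. Then $O_k\subseteq P_k$. The counter is unbounded, as otherwise the version would be cut. So $V_k=O_k=E_k$. The tests passed by the counter, together with the caution of $h$, show that $E_k$ is $k$-admissible. The claim now gives $V_{k-1}=E_k$, which proves (\ref{eq:star}).

If $k_0=0$, then $V_0=L$ is the only version. Let $k_0>0$. By $\SNU$ we have $E_{k_0-1}\neq L$, so $L\not\subseteq P_{k_0}$ by the claim. Under the present rules every cut version is absorbed. Hence $P_k=P_{k_0}$ as long as versions $k_0,\ldots,k-1$ are all cut. A version $k\geq k_0$ with sufficiently large $t_k$ has $W^{t_k}_{e_k}\not\subseteq P_{k_0}$. So some version $k\geq k_0$ is never cut, and it is the last one. Its counter is unbounded because $E_k=L$ is $k$-admissible, so $V_k=L$. All earlier versions are subsets of $P_{k_0}$ and thus differ from $L$. This proves $\Ex$ and $\SNU$.

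\medskip\noindent\emph{Second equality.} Let $D_k=\content(T[t_k])\cap W^{t_k}_{e_k}$. Let $r_k$ be the least $r\geq0$ such that every version $j$ with $r<j<k$ has been cut by stage $t_k$ and satisfies $O_j\subseteq D_k$. The own part of version $k$ at stage $s$ is $W^s_{e_k}$, until the version is cut. It is cut as soon as one of the following is seen to hold.
\begin{enumerate}[(a)]
\item $h(\rho)\neq e_k$ for some $\rho\supseteq T[t_k]$ in $E_k$.
\item $r_k>0$ and $D_k\subseteq P_{r_k}$.
\end{enumerate}
A new version is also issued at time $t>t_k$ if the current version $k$ has been cut by stage $t$ and $O_k\subseteq\content(T[t])$.

Let version $k$ be never cut and let $V_k\subseteq V_i$ for some $i<k$. Then $D_k\subseteq E_k=V_k\subseteq P_{i+1}$. Let $m\leq i$ be least with $D_k\subseteq P_{m+1}$. As (b) fails, $m\geq r_k$. As $D_k\subseteq L$, the claim gives $D_k\subseteq V_m$. Each version $j$ with $m<j<k$ is cut and has $O_j\subseteq D_k$. So these versions are absorbed and $V_m=\dots=V_{k-1}$. By minimality, either $m=0$ or $m$ is not absorbed, so $V_m\subseteq E_m$. Altogether
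$$E_k=V_k\subseteq V_i=V_{k-1}\subseteq E_m.$$
Since $h$ is cautious, all these sets are equal. This proves (\ref{eq:star}).

For convergence, let $n\leq k_0$ be least such that $n=k_0$ or $L\subseteq P_{n+1}$. Then $n=0$ or $L\not\subseteq P_n$. For $n<j<k_0$ the claim gives $E_j=L$. As $h$ changes its mind on $T$ after time $t_j$, condition (a) holds for $j$. So version $j$ is cut and $O_j$ is a finite subset of $L$.

Suppose there are infinitely many versions. The sets $D_k$ with $k\geq k_0$ increase to $L$, and every version $j\geq k_0$ has been cut by stage $t_{j+1}$ with $O_j\subseteq D_{j+1}$. Hence $r_k\leq n$ for large $k$. If $n>0$, then also $D_k\not\subseteq P_n$ for large $k$. So (b) fails for large $k$, and so does (a), because $h$ is strongly locking. Such a version is never replaced, a contradiction. Thus there is a last version $k\geq k_0$. It is never cut, since otherwise the finite set $O_k\subseteq L$ would appear in $T$ and the version would be replaced. Therefore $V_k=E_k=L$. \qed
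\end{proof}

\section{Separations by Set-driven Learners}\label{sec:sd}

In this section we show that Figure~\ref{fig:map} has no further inclusions. We first record how monotonicity forces elements into a conjecture and keeps elements out of it. Related observations are used in \cite{KP16,DK20a} to pass from $\Mon$ to $\SMon$.

\begin{lem}\label{lem:mon}
Let $g$ $\Mon$-learn $L$ and $L'$, where $L\subseteq L'$, and let $\alpha\subseteq\beta$ be in $L$. Then $W_{g(\alpha)}\cap L\subseteq W_{g(\beta)}$ and $W_{g(\alpha)}\cap L'\subseteq L$.
\end{lem}
\begin{proof}
The first inclusion is the definition of $\Mon$. For the second, extend $\alpha$ in $L$ until $g$ conjectures $L$, and continue with a text for $L'$. \qed
\end{proof}

\subsection{The Construction}

To show $[\delta]_\Sd\not\subseteq[\delta']$, where $\delta'$ contains $\Mon$, we build a total set-driven learner $h$. As in \cite{CK10,KP16}, the separating class $\CL$ consists of all languages which $h$ $\delta$-learns.

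We fix, computably, the following pairwise disjoint sets. For all $i$ and $x$ there is a two-element \emph{guard} $G_{i,x}$ with $x\notin G_{i,x}$. For every pair $(e,\sigma_0)$ of an index and a finite sequence there is an infinite \emph{column} $C$, disjoint from $\content(\sigma_0)$. Each column is divided into two-element \emph{keys} $K_j$, one for each \emph{level} $j\in\N\cup\{\infty\}$, and infinitely many \emph{plain} elements. We omit the column from the notation.

Every column runs a strategy against $g=\varphi_e$, and all columns run in parallel. The strategies jointly enumerate a set $A$. Each of them contributes only elements of its own column, contributes keys only as a whole, and never contributes $K_0$. A strategy also enumerates sets $X_j$ of plain elements, with $X_0=\emptyset$, and may declare levels \emph{closed}. Levels $0$ and $\infty$ are closed from the start. For each column we let
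\begin{gather*}
B=A\cup K_0,\qquad Z=(A\setminus C)\cup K_0,\\
H_j=\begin{cases}B\cup K_j\cup X_j,&\text{if level $j$ is ever closed;}\\(B\setminus K_\infty)\cup K_j\cup X_j,&\text{otherwise.}\end{cases}
\end{gather*}
These sets are uniformly c.e., and $H_0=B$. On a finite set $D$ the learner $h$ conjectures
\begin{enumerate}
\item $W_i\cup G_{i,x}\cup(\{x\}\cap D)$, if $D$ contains a guard and $G_{i,x}$ is the least such;
\item else $H_j$, if $D$ contains the key $K_0$ of some column, where we take the least such column and in it the largest level $j$ with $K_j\subseteq D$;
\item else $A$.
\end{enumerate}
The index used depends only on $(i,x,\{x\}\cap D)$ in the first case, depends only on the column and level in the second, and is fixed in the third.

For a set $Y$ with $K_0\subseteq Y\subseteq A\cup C$, the \emph{list of $Y$} consists of $A$ followed by the sets $H_j$ with $K_j\subseteq Y$, in increasing order of $j$. On a text for $Y$, the learner $h$ moves forward through this list, possibly skipping entries, and converges to the last entry if there is one. So we can verify $Y\in\CL$ by inspecting the list.

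Since $h$ is constant on texts for $A$, we have $A\in\CL$. Suppose, by way of contradiction, that $g=\varphi_e$ $\delta'$-learns $\CL$, and write $V(\alpha)=W_{g(\alpha)}$. There is a $\sigma_0$ in $A$ with $V(\sigma_0)=A$. From now on we analyze the column of $(e,\sigma_0)$. Note that $\sigma_0$ is in $Z$.

A strategy waits only for c.e.\ events, which it checks against the ongoing enumerations. When we describe an intermediate state, $B$ and $H_j$ denote the sets which result if this strategy takes no further action. A \emph{fresh} element is a plain element which has not been put into any $X_j$ so far.

\medskip\noindent\emph{The opening.} Every strategy first waits for a $\sigma\supseteq\sigma_0$ in $Z$ with $K_0\subseteq V(\sigma)$. If it waited forever, then $Z=B$ would have the list $A,B$ and would belong to $\CL$. Then $g$ would learn $Z$, and such a $\sigma$ would exist. So $\sigma$ is found. Lemma~\ref{lem:mon}, applied to $\sigma_0$ and $\sigma$, gives
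\begin{equation}\label{eq:lower}
B\subseteq V(\alpha)\quad\text{whenever $B\subseteq L\in\CL$ and $\alpha\supseteq\sigma$ is in $L$.}
\end{equation}
The guards provide matching upper bounds.

\begin{lem}\label{lem:guard}
Let $\delta$ be $\Mon$ or $\SMon$, possibly together with $\NU$ or $\SNU$. Let $Y$ be a c.e.\ set with $K_0\subseteq Y\subseteq A\cup C$ which contains each key entirely or not at all. Suppose that the intersections of $Y$ with the entries of its list are non-decreasing and, if $\delta$ contains $\SMon$, that all entries are subsets of $Y$. Let $R$ be the union of $Y$ and all entries. Then $Y$ has a superset in $\CL$, and $V(\alpha)\subseteq R$ for all $\alpha$ in $Y$.
\end{lem}
\begin{proof}
Let $W_i=Y$ and $x\notin R$. Such an $x$ exists because $R$ meets no guard. Put $L=Y\cup G_{i,x}$ and $L'=L\cup\{x\}$. The single element $x$ completes no key and no guard. Hence, on a text for $L$ or $L'$, the learner $h$ moves through the list of $Y$ until $G_{i,x}$ has appeared. It then conjectures $L$ as long as $x$ has not appeared, and $L'$ afterwards. No entry of the list meets $G_{i,x}\cup\{x\}$. So $h$ satisfies $\delta$, and $L,L'\in\CL$. Lemma~\ref{lem:mon} gives $x\notin V(\alpha)$. \qed
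\end{proof}

\subsection{Syntactic Restrictions}

The first three separations need only one mind change of $g$.

\begin{thm}\label{thm:syn}
We have
\begin{enumerate}[(a)]
\item $[\SMon\SDec]_\Sd\not\subseteq[\Mon\Conv]$;
\item $[\SMon\SNU]_\Sd\not\subseteq[\Mon\SDec]$;
\item $[\SMon]_\Sd\not\subseteq[\Mon\SNU]$.
\end{enumerate}
\end{thm}
\begin{proof}
After the opening, wait for a $\tau\supseteq\sigma$ in $H_\infty=B\cup K_\infty$ with $g(\tau)\neq g(\sigma)$. If we waited forever, the distinct sets $B$ and $H_\infty$ would have strictly increasing lists and would both belong to $\CL$. But $g$ cannot learn both without such a mind change. Once $\tau$ is found, put $K_\infty$ into $A$. Now $\tau$ is in $B$.

For (a), also put a fresh $z$ into $X_\infty$ and stop. The list of $H_\infty$ is $A\subset B\subset B\cup\{z\}$, so $H_\infty\in\CL$. By (\ref{eq:lower}), $\tau$ is in $V(\sigma)$. Thus $g$ is not conservative.

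For (b) and (c), stop at once. The list of $B$ is $A,B,B$. By Lemma~\ref{lem:guard} and (\ref{eq:lower}), $B$ has a superset in $\CL$ and $V(\sigma)=V(\tau)=B$. Thus $g$ is not strongly decisive, which proves (b). In (c) we have $B\in\CL$, so $g$ changes a correct conjecture and violates $\SNU$. \qed
\end{proof}

\subsection{Semantic Restrictions}

The remaining strategies use a subroutine which makes $g$ conjecture an element it has not seen, as in the classical arguments against conservative and cautious learners \cite{Ang80,OSW82}.

\medskip\noindent\emph{Probing.} Let $\alpha\supseteq\sigma$ be in $B\setminus K_\infty$. To \emph{probe at $\alpha$}, take the least unused finite level $j\geq1$. Put one fresh element into $X_j$ at each stage, until a $\beta\supseteq\alpha$ in $H_j$ and a $y\in X_j\setminus\content(\beta)$ with $y\in V(\beta)$ are found. Then put $K_j\cup(X_j\setminus\{y\})$ into $A$, close level $j$ and return $(\beta,y)$. At this point
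$$H_j=B\cup\{y\},\qquad\beta\text{ is in }B\setminus K_\infty,\qquad y\in V(\beta)\setminus B.$$
Keys of finite levels enter $A$ in no other way.

Every probe below returns. Otherwise $X_j$ is infinite and the list of $H_j$ is $A,H_0,\ldots,H_j$. The entries $H_0,\ldots,H_{j-1}$ all meet $H_j$ in $B\setminus K_\infty$, so $h$ $\Mon\SNU$-learns $H_j$. The only $\delta$ below which ask for more are those of Theorem~\ref{thm:rows}(b,c). There the list is $A,B,H_1$ or $A,B,B\cup\{y\},H_2$. No entry is contained in an earlier one, so $\Caut$ and $\SDec$ hold too. Hence $H_j\in\CL$. So $g$ conjectures $H_j$ on some $\beta\supseteq\alpha$ in $H_j$, and the probe returns after all.

\begin{thm}\label{thm:rows}
We have
\begin{enumerate}[(a)]
\item $[\Mon\Conv\SDec]_\Sd\not\subseteq[\SMon]$;
\item $[\Mon\Caut\SDec]_\Sd\not\subseteq[\Mon\WMon]$;
\item $[\Mon\SDec]_\Sd\not\subseteq[\Mon\Caut]$.
\end{enumerate}
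\end{thm}
\begin{proof}
Part (a) follows from the standard example, see \cite{KP16}. The class consists of $2\N$ and the sets $L_k=\{0,2,\ldots,2k,2k+1\}$. Conjecturing $2\N$ until some $2k+1$ appears, and $L_k$ afterwards, satisfies the three restrictions. Any learner for the class conjectures $2\N$ on a sequence in some $L_k$, so it is not strongly monotone.

For (b) and (c), probe at $\sigma$ to get $(\tau,y)$, and then probe at $\tau$ to get $(\rho,z)$. Now $H_1=B\cup\{y\}$, $H_2=B\cup\{z\}$, and $\rho$ is in $B$.

For (b), stop. The list of $H_2$ is $A,B,B\cup\{y\},B\cup\{z\}$. It is monotone with respect to $H_2$ and no entry is contained in an earlier one, so $H_2\in\CL$. By (\ref{eq:lower}), $\rho$ is in $B\subseteq V(\tau)$. Weak monotonicity gives $V(\rho)\supseteq B\cup\{y,z\}\supset H_2$. It then keeps $y$ in all later conjectures on any text for $H_2$ extending $\rho$. So $g$ does not learn $H_2$.

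For (c), put a fresh $w$ into $X_1$, put $y$ into $X_2$ and $X_\infty$, put $K_\infty$ into $A$, and stop. The list of $H_\infty=B\cup\{y\}$ is
$$A,\quad B,\quad B\cup\{y,w\},\quad B\cup\{y,z\},\quad B\cup\{y\}.$$
It is monotone with respect to $H_\infty$ and its entries are distinct, so $H_\infty\in\CL$. By (\ref{eq:lower}) and Lemma~\ref{lem:mon} we have $V(\rho)\supseteq B\cup\{y,z\}\supset H_\infty$. So $g$ is not cautious. \qed
\end{proof}

The last three separations concern the top row of Figure~\ref{fig:map}. Two of them use strategies which may act infinitely often.

\begin{thm}\label{thm:top}
We have
\begin{enumerate}[(a)]
\item $[\Mon]_\Sd\not\subseteq[\Mon\NU]$;
\item $[\Mon\SNU]_\Sd\not\subseteq[\Mon\Dec\SNU]$;
\item $[\Mon\NU]_\Sd\not\subseteq[\Mon\Dec]$.
\end{enumerate}
\end{thm}
\begin{proof}
All three strategies probe at $\sigma$ to get $(\tau,y)$ and then put $K_\infty$ into $A$. At this point $H_1=B\cup\{y\}$ and $H_\infty=B$.

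Whatever the strategies do later, the list of $Z$ is $A,B$, and every entry after $A$ in the list of $B$ has the form $B\cup X_j$. So Lemma~\ref{lem:guard} applies to $Z$ and to $B$. It shows that $B$ has a superset in $\CL$; in (b) and (c), $g$ is therefore decisive along all sequences in $B$. Together with (\ref{eq:lower}) it also gives
\begin{equation}\label{eq:pin}
V(\sigma)=B\quad\text{and}\quad B\subseteq V(\alpha)\subseteq B\cup\bigcup_jX_j\ \text{ for all $\alpha\supseteq\sigma$ in $B$.}
\end{equation}

\medskip\noindent(a) Stop. The list of $B$ is $A,B,B\cup\{y\},B$, so $B\in\CL$. We have $V(\sigma)=B\neq V(\tau)$. Thus $g$ violates $\NU$ on any text for $B$ extending $\tau$.

\medskip\noindent(b) Put a fresh $z_0$ into $X_\infty$ and wait for a $\rho\supseteq\tau$ in $H_\infty$ with $z_0\in V(\rho)$. Then run rounds $m=0,1,\ldots$, where round $m$ starts with $H_\infty=B\cup\{z_m\}$ and $z_m\in V(\rho)\setminus B$. In round $m$, put a fresh $z_{m+1}$ into $X_\infty$ and act on whichever of the following events is found first.
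\begin{enumerate}[(i)]
\item $z_{m+1}\in V(\rho)$ and $W^m_{g(\rho)}\subseteq H_\infty$. Put $z_m$ into $A$ and start the next round.
\item $g(\rho')\neq g(\rho)$ for some $\rho'\supseteq\rho$ in $H_\infty$. Put $z_{m+1}$ into $A$, put $y$ into $X_\infty$, and stop.
\end{enumerate}
If one of these waits lasted forever, the list of $H_\infty$ would be $A,B,B\cup\{y\},H_\infty$ with $B\subset H_\infty$ and $y\notin H_\infty$. Then $H_\infty\in\CL$ and $g$ learns $H_\infty$. So $\rho$ exists, and in each round either (ii) holds or $V(\rho)=H_\infty$, which gives (i). Hence every wait ends.

\emph{Case 1:} Round $m$ ends with (ii). The list of $H_\infty$ is now
$$A\subset B\subset B\cup\{y\}\subset B\cup\{y,z_m\},$$
so $H_\infty\in\CL$. The set $V(\rho)$ contains $z_m$, contains $B$ by (\ref{eq:lower}), and contains $y\in V(\tau)$ by Lemma~\ref{lem:mon}. Lemma~\ref{lem:guard} with $Y=H_\infty$ gives $V(\rho)\subseteq H_\infty$. So $g(\rho)$ is correct for $H_\infty$, and the mind change in (ii) violates $\SNU$.

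\emph{Case 2:} All rounds end with (i). Then every $z_m$ enters $A$, so $H_\infty=B$ and $\rho$ is in $B$. The tests in (i) give $V(\rho)\subseteq B$. By (\ref{eq:pin}) we have $V(\sigma)=V(\rho)=B$, while $y\in V(\tau)\setminus B$. This violates $\Dec$.

\medskip\noindent(c) We keep $\tau$ fixed and treat $y$ and a sequence $\rho$, initially $\tau$, as variables. At the start of every round,
\begin{itemize}
\item $H_\infty=B$, and $H_j=B\cup\{y\}$ for every finite level $j\geq1$ used so far;
\item $y\in V(\tau)\setminus B$, and $\rho\supseteq\tau$ is in $B$.
\end{itemize}
A round has three steps. With each step we show that its wait ends.

\emph{Step 1.} Wait until $y\in V(\rho)$.

If we waited forever, (\ref{eq:pin}) would give $V(\sigma)=V(\rho)=B\neq V(\tau)$, contradicting $\Dec$.

\emph{Step 2.} Put a fresh $z$ into $X_\infty$ and wait for a $\rho'\supseteq\rho$ in $H_\infty$ with $g(\rho')\neq g(\rho)$. Then put $z$ into $A$, and replace $\rho$ by $\rho'$ followed by all elements of $B$ enumerated so far.

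If we waited forever, all entries between $A$ and $H_\infty$ in the list of $H_\infty=B\cup\{z\}$ would meet $H_\infty$ in $B$. So $H_\infty\in\CL$. As $y\in V(\rho)\setminus H_\infty$, the learner $g$ has to change its mind.

\emph{Step 3.} Probe at $\tau$ to get $(\tau',y')$. Put $y$ and $y'$ into $X_j$ for all finite levels $j\geq1$ used so far, and put $y$ into $X_\infty$. Wait until $y'\in V(\tau)$. Then put $y$ into $A$ and replace $y$ by $y'$.

If we waited forever, the list of $H_\infty=B\cup\{y\}$ would be
$$A,\quad B,\quad B\cup\{y,y'\},\ \ldots,\ B\cup\{y,y'\},\quad B\cup\{y\},$$
so $H_\infty\in\CL$. By (\ref{eq:pin}) we would have $V(\tau)=H_\infty$, while $y'\in V(\tau')\setminus H_\infty$. Then $g$ would violate $\Dec$ on any text for $H_\infty$ extending $\tau'$.

Step 3 restores the conditions for the start of a round, so there are infinitely many rounds. Every element of every $X_j$ eventually enters $A$. Hence all entries after $A$ in the list of $B$ equal $B$, and the list has the last entry $H_\infty$. Thus $h$ $\Mon\NU$-learns $B$. But the values of $\rho$ converge to a text for $B$ on which $g$ changes its mind infinitely often, a contradiction. \qed
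\end{proof}

\section{The Complete Map}\label{sec:map}

We now assemble the results. The rows and columns of Figure~\ref{fig:map} are
\begin{align*}
(\mu_1,\ldots,\mu_4)&=(\SMon,\ \Mon\WMon,\ \Mon\Caut,\ \Mon),\\
(\gamma_1,\ldots,\gamma_7)&=(\Conv,\ \SDec,\ \Dec\SNU,\ \SNU,\ \Dec,\ \NU,\ \True).
\end{align*}
A \emph{cell} is one of the seventeen pairs $(r,c)$ in
$$(\{1,2\}\times\{1,2,3,5\})\ \cup\ (\{3\}\times\{2,3,5\})\ \cup\ (\{4\}\times\{2,\ldots,7\}).$$
For each cell we let $M_{r,c}=[\mu_r\gamma_c]$.

\begin{thm}\label{thm:map}
As $\delta$ ranges over all conjunctions of the nine restrictions, $[\delta]$ takes exactly $21$ values: the seventeen $M_{r,c}$ and
$$[\Conv]\subset[\SDec]\subset[\Dec]\subset[\True].$$
They are related as follows.
\begin{enumerate}[(a)]
\item $M_{r,c}\subseteq M_{r',c'}$ iff $r\leq r'$ and $c\leq c'$. If this condition fails, then even $[\mu_r\gamma_c]_\Sd\not\subseteq M_{r',c'}$.
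\item Every $M_{r,c}$ is contained in $[\SDec]$, and $M_{r,c}\subseteq[\Conv]$ iff $r\leq3$.
\item No $M_{r,c}$ contains $[\Conv]$.
\end{enumerate}
\end{thm}
\begin{proof}
We first locate a given conjunction $\delta$, which we may assume closed under the trivial implications.

Suppose $\Mon\notin\delta$. If $\delta$ contains $\WMon$ or $\Caut$, then $[\delta]=[\Conv]$ by Theorem~\ref{thm:known}(b). Otherwise, Theorems~\ref{thm:sdec} and~\ref{thm:known}(a) show that $[\delta]$ is $[\SDec]$ if $\delta$ contains $\Dec$ and $\SNU$, is $[\Dec]$ if it contains $\Dec$ but not $\SNU$, and is $[\True]$ if it does not contain $\Dec$.

Suppose $\Mon\in\delta$. If $\delta$ contains $\WMon$ or $\Caut$, we add $\Dec$ and $\NU$ to it. This does not change $[\delta]$, by Lemma~\ref{lem:delay} if $\WMon\in\delta$ and by Theorem~\ref{thm:caut} otherwise. Now let $r$ and $c$ be least with $\mu_r\subseteq\delta$ and $\gamma_c\subseteq\delta$. Then $(r,c)$ is a cell and $[\delta]\subseteq M_{r,c}$. Conversely, every member of $\delta$ follows trivially from $\mu_r\gamma_c$ together with the restrictions which Lemma~\ref{lem:delay} adds to it. So $[\delta]=M_{r,c}$.

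For (a), consider neighboring cells in a row or column of Figure~\ref{fig:map}, skipping the entries in parentheses. The inclusions from column $1$ to column $2$ and from row $2$ to row $3$ follow from Lemma~\ref{lem:delay}. The inclusion $M_{4,4}\subseteq M_{4,5}$ is Theorem~\ref{thm:snudec}. The others are trivial. Any two coordinatewise comparable cells are joined by a chain of such inclusions.

Now let $c>c'$. For $c=2,\ldots,7$, the collection $M_{r',c'}$ is contained in
$$M_{2,1},\quad M_{4,2},\quad M_{4,3},\quad M_{4,4},\quad M_{4,5},\quad M_{4,6},$$
respectively. A class outside this collection is given by Theorem~\ref{thm:syn}(a), \ref{thm:syn}(b), \ref{thm:top}(b), \ref{thm:syn}(c), \ref{thm:top}(c) and \ref{thm:top}(a), respectively. The class lies in $[\mu_r\gamma_c]_\Sd$: for $c\in\{2,3,5\}$ its learner satisfies $\SMon$, which implies $\Dec$ and every $\mu_r$, and for the other $c$ we have $r=4$.

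Let $r>r'$. For $r=2,3,4$, the collection $M_{r',c'}$ is contained in $[\SMon]$, $[\Mon\WMon]$ and $[\Mon\Caut]$, respectively. Theorem~\ref{thm:rows} gives a class outside this collection. Its set-driven learner satisfies $\mu_r\gamma_c$ for every cell $(r,c)$ in row $r$. This proves (a).

For $r\leq3$ we have $M_{r,c}\subseteq M_{3,5}\subseteq[\Caut]=[\Conv]$. The rest of (b) and (c) follows from Theorem~\ref{thm:known}(b,d), since $M_{4,2}=[\Mon\SDec]$ and $M_{4,7}=[\Mon]$. By (a), (c) and Theorem~\ref{thm:known}(c), the $21$ collections are distinct. \qed
\end{proof}

Since $[\delta]_\Sd\subseteq[\delta]$, part (a) also shows that the seventeen collections $[\mu_r\gamma_c]_\Sd$ are pairwise distinct. By Theorem~\ref{thm:known}(d) they all differ from $[\True]_\Sd$. Thus the conjunctions give at least eighteen levels of set-driven learning.

\end{document}
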